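\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\RW}{\operatorname{RW}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\Weak}{\mathrm{Weak}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\C}{\mathcal C}
\newcommand{\J}{\mathcal J}
\renewcommand{\P}{\mathcal P}
\newcommand{\tPhi}{\widetilde\Phi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

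\begin{document}

\title{Agnostically Learning Low-Degree Polynomials from Random Walks\\ in Fully Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For every fixed $d$, we show that polynomials of degree $d$ over $\F_2$ can be learned agnostically from one labeled random walk on the $n$-dimensional hypercube, in time polynomial in $n$, $1/\eps$, and $\log(1/\delta)$. The exponent is $2^{O(d)}$. Given a walk labeled by an arbitrary function $f$, the algorithm builds a circuit whose correlation with \emph{every} polynomial of degree $d$ is within $\eps$ of that of $f$. Query algorithms for such correlations can then be run on the circuit in place of $f$. This yields polynomial-time random walk algorithms for learning majorities of degree-$d$ polynomials, for agnostically learning decision trees that branch on such polynomials, and for the linear and quadratic Goldreich--Levin problems. The proof uses no inverse theorem for the Gowers norms.
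\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Many learning algorithms for the uniform distribution begin by finding a simple function that correlates with the labels. With membership queries, a correlated parity can be found in polynomial time~\cite{GL89,KM93}. This is the basis for learning DNF formulas and thresholds of parities~\cite{Jac97}, and for agnostically learning decision trees~\cite{GKK08}. With independent examples, the same task contains the problem of learning parity with noise, which is believed to be intractable.

The \emph{random walk model} lies between these two. The learner watches a point of the hypercube change in one random coordinate at a time, and it sees the label of each point visited. Bshouty et al.~\cite{BMOS05} showed that this suffices to find correlated parities of logarithmic size. Arpe and Mossel~\cite{AM08} asked whether the model can withstand the arbitrary labels of \emph{agnostic learning}~\cite{KSS94}, and they proved that it can for juntas. They also identified what stood in the way of going further. The available substitute for the query algorithm took time exponential in the Fourier level, so functions whose spectrum lies on high levels were out of reach.

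Polynomials of degree $d$ over $\F_2$ are a severe test of the model. For $d=1$, the spectrum can lie on any level. For $d\geq 2$, all Fourier coefficients can be exponentially small, so that even a perfect algorithm for finding large coefficients of $f$ would return nothing. Query algorithms proceed instead by studying the derivatives $x\mapsto f(x)f(x+y)$ in uniformly random directions $y$. A walk of polynomial length is very unlikely to contain even one pair of points that differ by a given random $y$. We show that a walk is nevertheless enough.

\subsection{Our Results and Techniques}

Let $\P_d$ be the class of functions $(-1)^{p(x)}$, where $p:\F_2^n\ra\F_2$ has degree at most $d$. For a class $\C$, let $\opt_\C(f)=\min_{g\in\C}\Pr[g(x)\neq f(x)]$.

\begin{theorem}\label{thm:main}
There is an algorithm that takes $d\geq1$, $\eps,\delta\in(0,1/2]$, and a random walk on $\F_2^n$ labeled by an arbitrary $f:\F_2^n\ra[-1,1]$, and outputs a circuit for a function $h:\F_2^n\ra[-1,1]$. With probability at least $1-\delta$,
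\begin{equation}\label{eqn:main}
\bigl|\E[f(x)g(x)]-\E[h(x)g(x)]\bigr|\leq\eps\qquad\text{for all }g\in\P_d\;,
\end{equation}
and, if $f$ takes values in $\{-1,1\}$,
\[\Pr[\sgn h(x)\neq f(x)]\leq\opt_{\P_d}(f)+\eps\;.\]
The running time is $\bigl(n+1/\eps+\log(1/\delta)\bigr)^{2^{O(d)}}$.
\end{theorem}

The circuit $h$ can be evaluated anywhere. Thus, for any task that is determined by the correlations of $f$ with $\P_d$ up to inverse-polynomial error, membership queries give at most a polynomial advantage over a random walk. The polynomial dependence on $1/\eps$ is essential for the following applications.

\begin{corollary}\label{cor:main}
Fix $d\geq 1$. Each of the following can be done from a random walk in time polynomial in $n$, $\log(1/\delta)$, and the parameters $W$, $1/\eps$, $1/\theta$ that occur in it.
\begin{enumerate}[(a)]
\item Agnostically learn the Boolean functions of the form $\sum_j w_jg_j$ with $g_j\in\P_d$ and $\sum_j|w_j|\leq W$. These include all decision trees with $W$ leaves whose nodes evaluate polynomials of degree $d$, and so all functions of $\log_2W$ such polynomials.
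\item Learn, to accuracy $\eps$, the functions $\sgn(\sum_j w_jg_j)$, where $g_j\in\P_d$, the $w_j$ are integers with $\sum_j|w_j|\leq W$, and the sum never vanishes. In particular, polynomial-size $\mathrm{MAJ}\circ\mathrm{XOR}\circ\mathrm{AND}_d$ circuits are learnable in polynomial time.
\item List all Fourier coefficients of $f$ of magnitude at least $\theta$, on all levels.
\item Find a member of $\P_2$ whose correlation with $f$ is at least $(\theta/2)^{O(1)}$, provided that some member has correlation at least $\theta$.
\end{enumerate}
\end{corollary}

The proof is by induction on $d$. To make the induction work, we solve a more general problem. The quantity to be predicted is a \emph{statistic} of a whole segment of the labeled walk, and it is promised to correlate with a product of degree-$d$ polynomials evaluated along the segment. There are three main ideas.

The first is \emph{reflection}. We sweep through the segment one step at a time and summarize the part already passed. By the Cauchy--Schwarz inequality, the loss caused by summarizing at time $t$ is controlled by two independent pasts that end in the same point. The walk is reversible, so two such pasts form a single segment of length $2t$, which the learner can observe.

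The second is that the summary need not be computed. In the analysis, it is the leading singular space of a matrix defined in terms of the unknown polynomials. The algorithm only fits an explicit model to the reflected statistic and tests the residual against translates of the model. Translation lowers the degree, so these tests are instances of our problem for degree $d-1$. Our main technical lemma (Lemma~\ref{lem:step}) shows that when all tests pass, one step of the sweep loses only a small \emph{additive} amount of correlation. We can therefore continue until the walk has mixed, at which point the model yields a predictor.

The third concerns the size of the models. Each is built from translates of earlier ones, so direct evaluation would take exponential time. We prevent this by running the learner for degree $d-1$ on our own models and using its output in their place.

\subsection{Related Work}

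The learner of Arpe and Mossel~\cite{AM08} for $k$-juntas runs in time $\poly(n,2^{k^2},\eps^{-k})$ and outputs a junta. Our hypotheses in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}(a,b) are improper. They ask whether the agnostic learner of Gopalan et al.~\cite{GKK08} for decision trees and Fourier-sparse functions has a version for logarithmic Fourier degree that would carry over to random walks. For Boolean concepts, the case $d=1$ of Corollary~\ref{cor:main}(a) needs no such restriction. Roch~\cite{Roc07} studied thresholds of parities in random walk models, and Jackson and Wimmer~\cite{JW14} learned them in quasi-polynomial time by means of a weak parity learner. That is the best published bound we know for $d=1$. We know of no comparable published result for random walks when $d\geq2$.

Even with membership queries, higher degrees have been difficult. Quadratic Goldreich--Levin algorithms were given by Tulsiani and Wolf~\cite{TW14} and by Bri\"et and Castro-Silva~\cite{BC25}. Polynomial dependence on the correlation was reached recently by Arunachalam et al.~\cite{ADGG26}, who made the proof of Marton's conjecture~\cite{GGMT25} algorithmic. They deduce query algorithms for improper agnostic learning of $\P_2$ and for thresholds of quadratics. Our results give both conclusions for every fixed degree and without queries. For cubics there is the query algorithm of Kim et al.~\cite{KLT23}, whose dependence on the correlation is superpolynomial.

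Several of our ingredients have precedents. Building a function that satisfies~\eqref{eqn:main} from a weak learner is the boosting argument of Trevisan et al.~\cite{TTV09}. Adding the sign of the hypothesis as a test is known to give agnostic learning~\cite{Fel10,GHKRW23}. Truncating singular values one step at a time comes from tensor-train decompositions~\cite{Ose11}, and it has been used for implicit moment tensors~\cite{LL22} and for quantum states~\cite{BBK25}. Our use of translates is related to the reconstruction of a biased polynomial from its derivatives by Bogdanov and Viola~\cite{BV10}. Finally, Gheorghiu's query learner for DNF formulas~\cite{Ghe26} also runs a nonadaptive learner with fixed randomness on its own predictions.

Our proof depends on the fact that a derivative in any direction lowers the degree. This fails for real polynomials on the hypercube, and we leave open whether Theorem~\ref{thm:main} has an analogue for polynomial threshold functions of every fixed degree.

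\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the learning model. Section~\ref{sec:statistics} introduces statistics of labeled walks and reduces our task to weak learning. Section~\ref{sec:main} constructs the weak learner and derives the results above. Two routine lemmas about the walk are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write the hypercube additively as $X=\F_2^n$, with unit vectors $e_1,\ldots,e_n$. A function is \emph{bounded} if its values lie in $[-1,1]$. We set $\sgn(0)=1$. Finite sets carry the uniform distribution, and we write $\langle u,v\rangle=\E[uv]$ and $\|u\|=\langle u,u\rangle^{1/2}$. For $\{-1,1\}$-valued functions, $\Pr[f\neq g]=(1-\langle f,g\rangle)/2$.

The class $\P_d$ is closed under products and translations, and $\P_0=\{-1,1\}$. Beyond this, the only property of polynomials that we use is that for $d\geq1$,
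\begin{equation}\label{eqn:derivative}
g\in\P_d,\quad y,y'\in X\qquad\Longrightarrow\qquad\bigl(x\mapsto g(x+y)\,g(x+y')\bigr)\in\P_{d-1}\;.
\end{equation}

A matrix $K:\Omega\times\Omega\ra\R$ acts on functions $b:\Omega\ra\R$ by $(Kb)(\omega)=\E_\alpha[K(\omega,\alpha)b(\alpha)]$. By Cauchy--Schwarz,
\begin{equation}\label{eqn:hs}
|\langle b,Kb'\rangle|\leq\E[K^2]^{1/2}\,\|b\|\,\|b'\|\;.
\end{equation}

A \emph{program} is a deterministic procedure with stored data and rational output that uses no oracle. Its \emph{cost} bounds both its length and its running time. A program can be converted to a circuit with polynomial overhead. Our algorithms may draw uniform integers from any given range. All constants hidden by $O(\cdot)$ in the proofs are absolute.

For $0<\gamma\leq1$ and $u\in\R$, let $[u]_\gamma$ be obtained by truncating $u$ to $[-1,1]$ and then rounding toward zero to a multiple of $\gamma^2/8$.

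\begin{lemma}\label{lem:update}
If $F,\Phi,K$ are bounded and $\langle F-\Phi,K\rangle\geq\gamma$, then
\[\bigl\|F-[\Phi+\gamma K]_\gamma\bigr\|^2\leq\|F-\Phi\|^2-\gamma^2/2\;.\]
Hence, starting from $\Phi=0$, at most $2/\gamma^2$ such updates are possible.
\end{lemma}
\begin{proof}
We have $\|F-\Phi-\gamma K\|^2\leq\|F-\Phi\|^2-2\gamma^2+\gamma^2$. Truncation does not increase the distance to $F$ at any point. Rounding changes the squared distance by at most $4\cdot\gamma^2/8$.
\end{proof}

\section{The Random Walk Learning Model}\label{sec:model}

\subsection{Learning from a Labeled Walk}

Let $f:X\ra[-1,1]$. The oracle $\RW(f)$ keeps a current point, which is initially uniform. At each request it reports this point $x$ together with $f(x)$ and then flips a uniformly random coordinate. We allow real labels because we will apply our algorithms to functions of their own making. Only the leading bits of a label are ever read.

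An algorithm \emph{agnostically learns} $\C$ if, for every $f:X\ra\{-1,1\}$, given $\eps$, $\delta$, and $\RW(f)$, it outputs with probability at least $1-\delta$ a program that differs from $f$ on at most an $\opt_\C(f)+\eps$ fraction of $X$. It \emph{learns} $\C$ if this holds for every $f\in\C$.

\subsection{Lazy Walks}

Let $\Sigma=\{0,e_1,\ldots,e_n\}$. The \emph{lazy walk} adds a uniform element of $\Sigma$ in each step. It is simulated from $\RW(f)$ by repeating the last example with probability $1/(n+1)$ and requesting a new one otherwise. From now on all walks are lazy.

A \emph{path} of length $T$ is a sequence $\pi=(x_0,\ldots,x_T)$ in $X$ whose steps $x_{\tau-1}+x_\tau$ lie in $\Sigma$. The sequence of steps is its \emph{word}. A uniform path is the same as a walk from a uniform point. For each fixed $t$, its point $x_t$ is uniform and independent of its word.

Let $p_m(v)$ be $2^n$ times the probability that the letters of a uniform word in $\Sigma^m$ sum to $v$, and let $L=(n+1)^2$. The following lemma is proved in Section~\ref{sec:mixing}.

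\begin{lemma}\label{lem:mixing}
For all $m$ and $v$, we have $|p_m(v)-1|\leq2^ne^{-2m/(n+1)}$. In particular, $1/2\leq p_L\leq2$. There are an integer $Q$ and a map $\br:X\times\{1,\ldots,Q\}\ra\Sigma^L$ such that, for uniform $j$, the word $\br(v,j)$ is uniform among the words with sum $v$. All of $Q$, $p_L$, and $\br$ are computable in time $\poly(n)$.
\end{lemma}

\section{Statistics of Labeled Random Walks}\label{sec:statistics}

A \emph{statistic} of length $T$ for $f$ is a function on paths of length $T$ of the form
\begin{equation}\label{eqn:statistic}
\Lambda(\pi)=\E_r\Bigl[a(\pi,r)\prod_{\tau\in I(r)}f(x_\tau)\Bigr]\;.
\end{equation}
Here $r$ is a random string independent of $\pi$, $I(r)\subseteq\{0,\ldots,T\}$, and $a$ is bounded. A statistic is handed to an algorithm as procedures for drawing $r$ and for computing $I$ and $a$. These procedures do not use $f$. When we count the steps of that algorithm, a call to one of them is one step.

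The function $f$ is a statistic of length $0$, and every bounded program on paths is a statistic. The product of a statistic and a bounded program is a statistic. So is half the difference of two statistics of the same length, as one sees by adding a fair coin to $r$.

Means of statistics can be estimated from the walk. The proof is in Section~\ref{sec:concentration}.

\begin{lemma}\label{lem:concentration}
Let $\Lambda$ be a statistic of length $T$, and let $M\geq\max\{n,T,50\}$. In $M^{O(1)}$ steps one can estimate $\E[\Lambda]$ to within $1/(4M)$, except with probability $e^{-M}$. This holds whatever the current point of the walk is.
\end{lemma}

Our algorithms look at labels only through this lemma. Their guarantees therefore hold conditionally on everything that happened before they were started.

A \emph{path phase} of degree $d$ is a function $G(\pi)=\prod_{\tau=0}^Tg_\tau(x_\tau)$ with all $g_\tau\in\P_d$. Define
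\[\corr_d(\Lambda)=\max_G\,\langle\Lambda,G\rangle=\max_G\,|\langle\Lambda,G\rangle|\;,\]
where $G$ ranges over the path phases of degree $d$.

Let $C\geq50$ be a sufficiently large absolute integer constant, and let $c_d=C^{d+1}$. No constant hidden by $O(\cdot)$ will depend on $C$ until $C$ has been fixed in the proof of Proposition~\ref{prop:weak}. A \emph{weak learner for degree $d$} is an algorithm $\Weak_d(\Lambda,M)$ with the following properties, for every bounded $f$, every statistic $\Lambda$ for $f$ of any length $T$, and every integer $M\geq\max\{n,T,c_d\}$.
\begin{enumerate}
\item[(W1)] Given $\RW(f)$, it takes at most $M^{c_d}$ steps. It returns either ``none'' or a bounded program $H$ on paths of length $T$, of cost at most $M^{c_d}$.
\item[(W2)] Except with probability $e^{-M}$, a returned program satisfies $\langle\Lambda,H\rangle\geq M^{-c_d}$, and ``none'' is returned only if $\corr_d(\Lambda)<1/M$.
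\end{enumerate}
It is important that $H$ does not call the procedures for $\Lambda$. Its cost is bounded however expensive they are.

\begin{proposition}\label{prop:fit}
Suppose that there is a weak learner for degree $d$. Then there is an algorithm $\Fit_d(\varphi,M)$ that, given $\RW(\varphi)$ for a bounded $\varphi$ on $X$ and an integer $M\geq\max\{n,c_d\}$, outputs a bounded program $h$. The running time and the cost of $h$ are always at most $M^{O(c_d)}$. Except with probability $e^{-M}$,
\[|\langle\varphi-h,g\rangle|\leq1/M\qquad\text{for all }g\in\P_d\cup\{\sgn h\}\;.\]
\end{proposition}
\begin{proof}
Let $\gamma=M^{-2c_d}$, and start with $h=0$. In each round, run $\Weak_d((\varphi-h)J/2,M^2)$ for $J=1$ and for $J=\sgn h$. If one of the two runs returns $H$, replace $h$ by $[h+\gamma JH]_\gamma$. Stop if both return ``none'', or if more than $2/\gamma^2$ updates have been made.

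There are at most $6M^{4c_d}\leq 6M^{4M}$ runs, so all of them are correct except with probability $6M^{4M}e^{-M^2}\leq e^{-M}$. In that case Lemma~\ref{lem:update} shows that we stop because both runs return ``none''. Since $1\in\P_d$, all the stated correlations are then below $2/M^2\leq1/M$. The program for $h$ performs the updates in order at the given point, keeping only the current value.
\end{proof}

We call the coin tosses of $\Fit_d$, together with the points of the walk that it reads, its \emph{seed}. The distribution of the seed does not depend on $\varphi$. Once the seed is fixed, $\Fit_d$ is a deterministic procedure that turns the values of $\varphi$ on a fixed list of points into a program.

\section{Agnostically Learning Polynomials}\label{sec:main}

Fix $d\geq1$, a statistic $\Lambda$ of length $T$ as in~\eqref{eqn:statistic}, and an integer $M\geq\max\{n,T,c_d\}$. Set
\[N=T+L\leq2M^2\;,\qquad\eta=M^{-7}\;,\qquad\kappa=M^{-48}\;.\]
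We also regard $\Lambda$ as a statistic of length $N$ that ignores the last $L$ points.

For $0\leq t\leq N$, we describe a path of length $t$ by its \emph{last} point $x=x_t$ and its word $\omega\in\Sigma^t$. Thus
\[x_\tau=x+\omega_{\tau+1}+\cdots+\omega_t\;.\]
A triple $(x,\omega,\omega')\in X\times\Sigma^t\times\Sigma^t$ describes two paths with the same last point. We identify it with the path
\[x_0,\ldots,x_{t-1},\;x,\;x'_{t-1},\ldots,x'_0\]
of length $2t$. This is a bijection, so uniform triples correspond to uniform paths. We call a bounded function of such triples a \emph{$t$-kernel}.

For $\xi\in\Sigma^{N-t}$, let $\pi(x,\omega,\xi)$ be the path of length $N$ that follows $(x,\omega)$ and then takes the steps $\xi$. Put
\[\lambda(x,\omega;r,\xi)=a\bigl(\pi(x,\omega,\xi),r\bigr)\prod_{\tau\in I(r),\ \tau<t}f(x_\tau)\;.\]
The \emph{reflection} of $\Lambda$ at time $t$ is the $t$-kernel
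\[F_t(x,\omega,\omega')=\E_{r,\xi}\bigl[\lambda(x,\omega;r,\xi)\,\lambda(x,\omega';r,\xi)\bigr]\;.\]
This is a statistic of length $2t$ with random string $(r,\xi)$. No label is needed along the continuation $\xi$, so the learner can draw $\xi$ by itself.

The remaining notation is used only in the analysis. Fix a path phase $G=\prod_{\tau\leq T}g_\tau(x_\tau)$ of degree $d$ with $\langle\Lambda,G\rangle=\corr_d(\Lambda)$, and let $g_\tau=1$ for $\tau>T$. Write $G_t(x,\omega)=\prod_{\tau<t}g_\tau(x_\tau)$. To a $t$-kernel $K$ we associate the bounded matrix
\[K^G(\omega,\omega')=\E_x\bigl[K(x,\omega,\omega')\,G_t(x,\omega)\,G_t(x,\omega')\bigr]\;.\]
For $w:\Sigma^t\ra\R$, let
\[\ell(w)=\E_\pi\bigl[\Lambda(\pi)\,G(\pi)\,w(\text{the first $t$ steps of }\pi)\bigr]\;,\]
where $\pi$ is a uniform path of length $N$. The functional $\ell$ is linear, and $\ell(1)=\corr_d(\Lambda)$. Neither $\ell(w)$ nor $\|w\|$ changes if we regard $w$ as a function of longer words that ignores the additional letters.

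\begin{lemma}\label{lem:reflection}
For every $w:\Sigma^t\ra\R$, we have $\ell(w)^2\leq\langle w,F_t^Gw\rangle$.
\end{lemma}
\begin{proof}
Write $\pi=\pi(x,\omega,\xi)$, where $x,\omega,\xi$ are independent and uniform. The factors $f(x_\tau)$ and $g_\tau(x_\tau)$ of $\Lambda G$ with $\tau\geq t$ do not depend on $\omega$. Call their product $\beta(x,\xi,r)$, so that $|\beta|\leq1$. Then
\[\ell(w)=\E_{x,\xi,r}\Bigl[\beta(x,\xi,r)\cdot\E_\omega\bigl[\lambda(x,\omega;r,\xi)\,G_t(x,\omega)\,w(\omega)\bigr]\Bigr]\;.\]
By Cauchy--Schwarz, $\ell(w)^2$ is at most the mean square of the inner expectation. Expanding this square gives $\langle w,F_t^Gw\rangle$.
\end{proof}

The matrices $K^G$ involve unknown polynomials of degree $d$. The next lemma shows that products of three such matrices can be controlled by tests of degree $d-1$. For $t$-kernels $A$ and $B$, let $\J(A,B)$ be the distribution of the $t$-kernel
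\begin{equation}\label{eqn:test}
J(x,\omega,\omega')=A(x+y,\omega,\alpha)\,B(x+y',\omega',\alpha')\;,
\end{equation}
where $y,y'\in X$ and $\alpha,\alpha'\in\Sigma^t$ are independent and uniform.

\begin{lemma}\label{lem:test}
Let $R,A,B$ be $t$-kernels with $\E_{J\sim\J(A,B)}[\corr_{d-1}(RJ)]\leq\kappa$. Then, for all $b,b':\Sigma^t\ra\R$,
\[\bigl|\langle A^Gb,\;R^GB^Gb'\rangle\bigr|\leq\sqrt\kappa\;\|b\|\,\|b'\|\;.\]
\end{lemma}
\begin{proof}
The inner product equals $\langle b,Zb'\rangle$, where
\[Z(\alpha,\alpha')=\E_{\omega,\omega'}\bigl[A^G(\omega,\alpha)\,R^G(\omega,\omega')\,B^G(\omega',\alpha')\bigr]\in[-1,1]\;.\]
Each of the three factors is an average over a point of $X$. Write these three independent points as $x+y$, $x$, and $x+y'$. This gives $Z(\alpha,\alpha')=\E_{y,y'}\langle RJ,D\rangle$, where $J$ is as in~\eqref{eqn:test} and
\[D(x,\omega,\omega')=\bigl[G_t(x,\omega)G_t(x+y,\omega)\bigr]\,\bigl[G_t(x+y,\alpha)G_t(x+y',\alpha')\bigr]\,\bigl[G_t(x,\omega')G_t(x+y',\omega')\bigr]\;.\]
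Fix $y,y',\alpha,\alpha'$. The first bracket is $\prod_{\tau<t}g_\tau(x_\tau)g_\tau(x_\tau+y)$, and the third is $\prod_{\tau<t}g_\tau(x'_\tau)g_\tau(x'_\tau+y')$. The second has the form $\prod_{\tau<t}g_\tau(x+u_\tau)g_\tau(x+u'_\tau)$ with fixed $u_\tau,u'_\tau\in X$, so it is a function of the middle point $x$ alone. By~\eqref{eqn:derivative}, $D$ is a path phase of degree $d-1$ on paths of length $2t$. Hence
\[\E[Z^2]\leq\E|Z|\leq\E_J[\corr_{d-1}(RJ)]\leq\kappa\;,\]
and the claim follows from~\eqref{eqn:hs}.
\end{proof}

We come to the main technical lemma. In its application, $\Psi$ is inherited from time $t-1$, $\Phi$ is a model of $F_t$, and $\tPhi$ is a substitute for $\Phi$ that is easier to evaluate.

\begin{lemma}\label{lem:step}
Let $\Psi,\Phi,\tPhi$ be $t$-kernels, and let $R=(F_t-\Phi)/2$. Assume that
\begin{enumerate}[(i)]
\item $\E_{J\sim\J(A,B)}[\corr_{d-1}(RJ)]\leq\kappa$ for all $A,B\in\{\Psi,\tPhi\}$, and
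\item $|\langle\Phi(\cdot,\omega,\omega')-\tPhi(\cdot,\omega,\omega'),g\rangle|\leq\eta$ for all $\omega,\omega'\in\Sigma^t$ and all $g\in\P_{d-1}$.
\end{enumerate}
Let $w=\Psi^Gb$ with $\|w\|\leq1$ and $\|b\|\leq(n+1)/\eta$. Then there is $w'=\tPhi^Gb'$ with
\[\|w'\|\leq1\;,\qquad\|b'\|\leq1/\eta\;,\qquad\ell(w')\geq\ell(w)-\sqrt{3\eta}\;.\]
\end{lemma}
\begin{proof}
Take a singular value decomposition of $\tPhi^G$, that is, orthonormal bases $(u_i)$ and $(v_i)$ with $\tPhi^Gv_i=s_iu_i$ and $s_i\geq0$. Let
\[w'=\sum_{i:\,s_i>\eta}\langle w,u_i\rangle\,u_i\;,\qquad b'=\sum_{i:\,s_i>\eta}\frac{\langle w,u_i\rangle}{s_i}\,v_i\;.\]
Then $w'=\tPhi^Gb'$, $\|w'\|\leq1$, and $\|b'\|\leq1/\eta$. The remainder $q=w-w'$ has $\|q\|\leq1$. By Lemma~\ref{lem:reflection},
\[\ell(q)^2\leq\langle q,F_t^Gq\rangle=\langle q,\tPhi^Gq\rangle+\langle q,(\Phi^G-\tPhi^G)q\rangle+2\langle q,R^Gq\rangle\;.\]
It suffices to bound each of the three terms by $\eta$.

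For the first term, this holds because $q$ lies in the span of the $u_i$ with $s_i\leq\eta$.

For the second, fix $\omega$ and $\omega'$. By~\eqref{eqn:derivative}, the function $x\mapsto G_t(x,\omega)G_t(x,\omega')$ lies in $\P_{d-1}$. By~(ii), every entry of $\Phi^G-\tPhi^G$ therefore has magnitude at most $\eta$, and~\eqref{eqn:hs} applies.

For the third, substitute $q=\Psi^Gb-\tPhi^Gb'$ in both places. By~(i), Lemma~\ref{lem:test} applies to each of the four resulting terms. Thus
\[2\langle q,R^Gq\rangle\leq2\sqrt\kappa\,\bigl(\|b\|+\|b'\|\bigr)^2\leq2M^{-24}(M+2)^2M^{14}\leq\eta\;.\qedhere\]
\end{proof}

The last lemma extracts a test for $\Lambda$ from an $N$-kernel $K$. For a path $\pi$ of length $T$, let $\omega(\pi)$ be its word and $x_T$ its last point. Let $\J_{\mathrm{end}}(K)$ be the distribution of the bounded function
\begin{equation}\label{eqn:end}
J(\pi)=\tfrac12\,p_L(x_T+z)\;K\bigl(z+y,\;\omega(\pi)\br(x_T+z,j),\;\alpha\bigr)\;,
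\end{equation}
where $y,z\in X$, $j\in\{1,\ldots,Q\}$, and $\alpha\in\Sigma^N$ are independent and uniform. The second argument of $K$ is a concatenation of words. It extends $\pi$ to a path of length $N$ that ends in $z$.

\begin{lemma}\label{lem:end}
If $\ell(K^Gb)\geq1/(2M)$ for some $b$ with $\|b\|\leq1/\eta$, then
\[\E_{J\sim\J_{\mathrm{end}}(K)}[\corr_{d-1}(\Lambda J)]>\kappa\;.\]
\end{lemma}
\begin{proof}
Let $\mu(\alpha)=\ell(K^G(\cdot,\alpha))\in[-1,1]$. Since $\ell(K^Gb)=\langle\mu,b\rangle$, we have
\[\E|\mu|\geq\|\mu\|^2\geq\bigl(\eta/(2M)\bigr)^2=M^{-16}/4\;.\]
Consider a path of length $N$ with word $\omega$ and last point $z$, and let $\pi$ be its initial part of length $T$. In the definition of $K^G(\omega,\alpha)$, write the uniform point as $z+y$. Since $N>T$ and $g_\tau=1$ for $\tau>T$, we have $G_N(z+y,\omega)=G(\pi+y)$, where $\pi+y$ is the translated path. Therefore
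\[K^G(\omega,\alpha)=\E_y\bigl[K(z+y,\omega,\alpha)\,G(\pi+y)\,G_N(z+y,\alpha)\bigr]\;.\]
For a uniform path of length $N$, given $\pi$, the point $z$ has density $p_L(x_T+z)$ with respect to the uniform distribution. Given $\pi$ and $z$, the last $L$ steps are distributed as $\br(x_T+z,j)$. So, with $y,z,j$ uniform and $J$ as in~\eqref{eqn:end},
\[\mu(\alpha)=2\,\E_{y,z,j}\Bigl[G_N(z+y,\alpha)\cdot\E_\pi\bigl[\Lambda(\pi)J(\pi)\,G(\pi)G(\pi+y)\bigr]\Bigr]\;.\]
The factor $G_N(z+y,\alpha)$ is a sign that does not depend on $\pi$. By~\eqref{eqn:derivative}, $G(\pi)G(\pi+y)$ is a path phase of degree $d-1$. Hence $\E_J[\corr_{d-1}(\Lambda J)]\geq\E|\mu|/2\geq M^{-16}/8>\kappa$.
\end{proof}

We now assemble these lemmas into an algorithm.

\begin{proposition}\label{prop:weak}
For every $d\geq0$, there is a weak learner for degree $d$.
\end{proposition}
\begin{proof}
We use induction on $d$. For $d=0$ we have $\corr_0(\Lambda)=|\E[\Lambda]|$. Estimate $\E[\Lambda]$ by Lemma~\ref{lem:concentration}. If the estimate has magnitude at least $1/(2M)$, return its sign as a constant function, and otherwise return ``none''. A returned constant has correlation at least $1/(4M)$ with $\Lambda$, and ``none'' implies $|\E[\Lambda]|<1/M$, unless the estimate fails. This gives (W1) and (W2) for large $C$.

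Let $d\geq1$. We have $\Weak_{d-1}$ and, by Proposition~\ref{prop:fit}, also $\Fit_{d-1}$. Set
\[M'=M^{50}\;,\qquad\gamma=(M')^{-c_{d-1}}\;.\]
All statistics below have length at most $2N\leq M'$, so $M'$ is a valid parameter for both algorithms. We use three operations.

\emph{Searching.} Let $\Gamma$ be a statistic and $\J$ a distribution of bounded programs. The procedure $\Search(\Gamma,\J)$ draws $(M')^2$ independent functions $J\sim\J$ and runs $\Weak_{d-1}(\Gamma J,M')$ for each. If some run returns $H$, the procedure returns the corresponding product $JH$. Otherwise it returns ``none''. Except with probability $((M')^2+1)e^{-M'}$,
\begin{equation}\label{eqn:search}
\begin{gathered}
\text{a returned product satisfies }\langle\Gamma,JH\rangle\geq\gamma\;,\text{ and}\\
\text{``none'' is returned only if }\E_{J\sim\J}[\corr_{d-1}(\Gamma J)]\leq\kappa\;.
\end{gathered}
\end{equation}
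Indeed, if the expectation exceeds $\kappa$, then each draw has $\corr_{d-1}(\Gamma J)\geq\kappa/2\geq1/M'$ with probability at least $\kappa/2\geq1/M'$. All draws miss this event with probability at most $e^{-M'}$. The rest is (W2).

\emph{Refitting.} Let $\Phi$ be a $t$-kernel that we can evaluate. Draw one fresh seed for $\Fit_{d-1}$. This involves simulating a walk but requires no labels of $f$. The \emph{refit} of $\Phi$ is the $t$-kernel $\tPhi$ defined by
\[\tPhi(\cdot,\omega,\omega')=\Fit_{d-1}\bigl(\Phi(\cdot,\omega,\omega'),M'\bigr)\;,\]
with the same seed for all $\omega,\omega'$. Only the seed is stored, and $\Fit_{d-1}$ is run when a value is needed. By a union bound over $\omega,\omega'$, condition~(ii) of Lemma~\ref{lem:step} holds except with probability $(n+1)^{2N}e^{-M'}$.

\emph{Lifting.} The \emph{lift} of a $(t-1)$-kernel $K$ is the $t$-kernel
\[\Psi(x,\omega\sigma,\omega'\sigma')=\begin{cases}K(x+\sigma,\omega,\omega')&\text{if }\sigma=\sigma'\\0&\text{otherwise,}\end{cases}\]
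where $\omega,\omega'\in\Sigma^{t-1}$ and $\sigma,\sigma'\in\Sigma$.

The weak learner is Algorithm~\ref{alg:weak}.

\begin{algorithm}[htb]
\caption{$\Weak_d$ for $d\geq1$}\label{alg:weak}
\begin{algorithmic}[1]
\STATE {\bf Input} a statistic $\Lambda$ and an integer $M$
\STATE {\bf Access to} $\RW(f)$
\STATE Let $\tPhi_0$ be the constant $0$-kernel $1$.
\STATE For $t=1,\ldots,N$:
\STATE \quad Let $\Psi_t$ be the lift of $\tPhi_{t-1}$, and let $\Phi=0$.
\STATE \quad Let $\tPhi$ be the refit of $\Phi$ with a fresh seed.
\STATE \quad For all $A,B\in\{\Psi_t,\tPhi\}$, run $\Search\bigl((F_t-\Phi)/2,\,\J(A,B)\bigr)$.
\STATE \quad If some search returns $JH$, replace $\Phi$ by $[\Phi+\gamma JH]_\gamma$ and go to Step~6.\\
\quad (If this happens more than $2/\gamma^2$ times for the same $t$, stop and return ``none''.)
\STATE \quad Let $\tPhi_t=\tPhi$.
\STATE {\bf Return} the result of $\Search\bigl(\Lambda,\,\J_{\mathrm{end}}(\tPhi_N)\bigr)$.
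\end{algorithmic}
\end{algorithm}

\medskip\noindent\emph{Proof of (W1).}
Call an execution of Steps~6--8 a \emph{round}. There are at most $N(2/\gamma^2+1)=M^{O(c_{d-1})}$ rounds. For each round we store its seed. If it ends in an update, we also store the program $H$, the parameters $y,y',\alpha,\alpha'$ of $J$, and two bits recording the choice of $A$ and $B$. By (W1) for degree $d-1$, these data have total length $M^{O(c_{d-1})}$.

We claim that any kernel constructed by the algorithm can be evaluated from these data in time $M^{O(c_{d-1})}$. Given an input triple, let $U$ be the set of all prefixes of its two words and of all stored words $\alpha,\alpha'$. Then $|U|\leq M^{O(c_{d-1})}$. Go through the rounds in order. For a round that belongs to time $t$, and for each pair $\omega,\omega'\in U$ of length $t$, compute the \emph{program} $\tPhi(\cdot,\omega,\omega')$ of that round and enter it in a table.

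To compute such an entry, we run $\Fit_{d-1}$ with the stored seed. It needs the values $\Phi(x,\omega,\omega')$ at $M^{O(c_{d-1})}$ points $x$. Each value is found by performing, in order, the earlier updates of time $t$. One update requires one value of a stored program $H$ and the two values
\[A(x+y,\omega,\alpha)\qquad\text{and}\qquad B(x+y',\omega',\alpha')\;.\]
Here $A$ and $B$ are refits from an earlier round or are the lift of $\tPhi_{t-1}$. The set $U$ contains $\omega,\omega',\alpha,\alpha'$ and is closed under prefixes. So each of the two values is $0$, $1$, or a value of a program already in the table. By Proposition~\ref{prop:fit}, each program in the table has cost $M^{O(c_{d-1})}$, whichever round produced it, and it makes no calls to other entries. The whole table is therefore filled in time $M^{O(c_{d-1})}$. The desired value is then read from a table program or obtained by performing the updates once more. This proves the claim.

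Algorithm~\ref{alg:weak} runs $\Weak_{d-1}$ in its searches $M^{O(c_{d-1})}$ times, for at most $M^{50c_{d-1}}$ steps each. Each such step needs $O(1)$ calls to the procedures for $\Lambda$, $O(1)$ kernel evaluations, and $M^{O(1)}$ further work. So the number of steps and the cost of the returned program are $M^{O(c_{d-1})}$. The hidden constant depends on neither $d$ nor $C$. We fix $C$ to be at least this constant, and large enough for the case $d=0$. Since $c_d=Cc_{d-1}$, we obtain (W1).

\medskip\noindent\emph{Proof of (W2).}
There are at most $M^{c_d}\leq M^M$ searches and refits. Each violates its guarantee with probability at most $e^{4M^3}e^{-M'}$. Hence, except with probability $e^{-M}$, every search satisfies~\eqref{eqn:search} and every refit satisfies condition~(ii) of Lemma~\ref{lem:step}. Assume that this is so.

A program returned in Step~10 has correlation at least $\gamma\geq M^{-c_d}$ with $\Lambda$. It remains to show that a program is returned when $\corr_d(\Lambda)\geq1/M$.

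Every update in Step~8 satisfies $\langle F_t-\Phi,JH\rangle\geq\gamma$. By Lemma~\ref{lem:update}, the limit in that step is never exceeded. When Step~9 is reached, all four searches have returned ``none''. So both conditions of Lemma~\ref{lem:step} hold for $\Psi_t$, the current $\Phi$, and $\tPhi_t$.

We show by induction on $t$ that there are functions $w_t=\tPhi_t^Gb_t$ on $\Sigma^t$ with
\begin{equation}\label{eqn:invariant}
\|w_t\|\leq1\;,\qquad\|b_t\|\leq1/\eta\;,\qquad\ell(w_t)\geq1/M-t\sqrt{3\eta}\;.
\end{equation}
For $t=0$ there is only the empty word, $\tPhi_0^G=1$, and we take $w_0=b_0=1$. Let $t\geq1$. We have
\[G_t(x,\omega\sigma)=G_{t-1}(x+\sigma,\omega)\,g_{t-1}(x+\sigma)\]
and $g_{t-1}^2=1$. It follows that $\Psi_t^G(\omega\sigma,\omega'\sigma')$ equals $\tPhi_{t-1}^G(\omega,\omega')$ if $\sigma=\sigma'$, and $0$ otherwise. Define $b(\alpha\sigma)=(n+1)\,b_{t-1}(\alpha)$. Then
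\[(\Psi_t^Gb)(\omega\sigma)=w_{t-1}(\omega)\qquad\text{and}\qquad\|b\|\leq(n+1)/\eta\;.\]
Lemma~\ref{lem:step}, applied to $w=\Psi_t^Gb$, gives $w_t$ and $b_t$ that satisfy~\eqref{eqn:invariant}.

Since $M\geq50$, we have $N\sqrt{3\eta}\leq2\sqrt3\,M^{-3/2}\leq1/(2M)$, and so $\ell(w_N)\geq1/(2M)$. By Lemma~\ref{lem:end} and~\eqref{eqn:search}, the search in Step~10 returns a program.
\end{proof}

The main theorem follows, in a form that also covers linear combinations. For $W\geq1$, let $\P_d(W)$ be the class of $\{-1,1\}$-valued functions $\sum_jw_jg_j$ with $g_j\in\P_d$ and $\sum_j|w_j|\leq W$. Theorem~\ref{thm:main} is the case $W=1$.

\begin{theorem}[Restatement of Theorem~\ref{thm:main}, with weights]\label{thm:restated}
Given $\RW(f)$ for a bounded $f$, one can compute in time $(n+W/\eps+\log(1/\delta))^{2^{O(d)}}$ a bounded program $h$ such that, with probability at least $1-\delta$, we have $|\langle f-h,g\rangle|\leq\eps/W$ for all $g\in\P_d$ and, if $f$ is $\{-1,1\}$-valued,
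\[\Pr[\sgn h\neq f]\leq\opt_{\P_d(W)}(f)+\eps\;.\]
\end{theorem}
\begin{proof}
Let $M=\lceil\max\{n,c_d,W/\eps,\ln(1/\delta)\}\rceil$ and $h=\Fit_d(f,M)$. This algorithm exists by Propositions~\ref{prop:fit} and~\ref{prop:weak}. Its running time $M^{O(c_d)}$ is within the stated bound because $c_d\log c_d=2^{O(d)}$. The first claim is part of Proposition~\ref{prop:fit}. By the same proposition, every $g\in\P_d(W)$ satisfies
\[\langle f,\sgn h\rangle\geq\E|h|-\frac1M\geq\langle h,g\rangle-\frac1M\geq\langle f,g\rangle-\frac{W+1}{M}\geq\langle f,g\rangle-2\eps\;.\]
This is the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) The learning statement is Theorem~\ref{thm:restated}. In a decision tree, the indicator of a leaf is a product of factors $(1\pm g)/2$ with $g\in\P_d$, and hence a convex combination of members of $\P_d$. The tree computes a signed sum of its leaf indicators. So a tree with $W$ leaves lies in $\P_d(W)$.

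(b) Let $f=\sgn q$ with $q=\sum_jw_jg_j$, so that $|q|\geq1$ everywhere. Take $h$ from Theorem~\ref{thm:restated}. At each point, $f-h$ is zero or has the sign of $q$. Therefore
\[\Pr[\sgn h\neq f]\leq\E|f-h|\leq\langle f-h,q\rangle\leq\eps\;.\]

(c) Apply Theorem~\ref{thm:main} with $d=1$ and $\eps=\theta/2$. Then run the Goldreich--Levin algorithm~\cite{GL89,KM93} on $h$ with threshold $\theta/2$.

(d) We use~\cite[Theorem~1.3]{ADGG26}. It states that there are an absolute constant $c>1$ and an algorithm with the following property. Given queries to a bounded $h$ with $\rho=\max_{g\in\P_2}|\langle h,g\rangle|$, it runs in time $\poly(n,1/\rho,\log(1/\delta))$ and with probability at least $1-\delta$ finds $g\in\P_2$ with $|\langle h,g\rangle|\geq\rho^c$. Take $h$ from Theorem~\ref{thm:main} with $d=2$ and $\eps=(\theta/2)^c/2$. Then $\rho\geq\theta/2$, and the function found satisfies $|\langle f,g\rangle|\geq(\theta/2)^c/2$. The sign of this correlation is that of $\langle h,g\rangle$, which can be determined by sampling.
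\end{proof}

\appendix

\section{Mixing and Walks with Prescribed Endpoints}\label{sec:mixing}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
For $S\subseteq\{1,\ldots,n\}$, let $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$. The mean of $\chi_S$ over $\Sigma$ is $1-2|S|/(n+1)$. By Fourier inversion,
\[p_m(v)=\sum_S\Bigl(1-\frac{2|S|}{n+1}\Bigr)^m\chi_S(v)\;.\]
The empty set contributes $1$. Every other term has magnitude at most $(1-2/(n+1))^m\leq e^{-2m/(n+1)}$. This proves the first bound. For $m=L$, it equals $2^ne^{-2(n+1)}\leq1/2$.

The number of words in $\Sigma^m$ with a given sum $v$ depends only on the Hamming weight $k=|v|$. Call it $\nu_m(k)$. Conditioning on one letter gives
\[\nu_m(k)=\nu_{m-1}(k)+k\,\nu_{m-1}(k-1)+(n-k)\,\nu_{m-1}(k+1)\;.\]
So all $\nu_m(k)$ with $m\leq L$, and hence $p_L$, can be computed in time $\poly(n)$. The numbers $\nu_L(k)$ are positive because $p_L\geq1/2$.

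Let $Q=\prod_{k=0}^n\nu_L(k)$, which has $\poly(n)$ bits. Number the words with sum $v$ in lexicographic order, starting from $0$, and let $\br(v,j)$ be the word with number $j\bmod\nu_L(|v|)$. It can be found letter by letter from the counts $\nu_m(k)$. It is uniform for uniform $j$ because $\nu_L(|v|)$ divides $Q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:concentration}}\label{sec:concentration}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Repeat the following $k=256M^3$ times. Discard $(n+1)(n+M)$ steps of the walk, read a labeled path $\pi$ of length $T$, and draw $r$. Compute a number $Y_i\in[-1,1]$ within $1/(16M)$ of $a(\pi,r)\prod_{\tau\in I(r)}f(x_\tau)$. This needs $O(\log M)$ bits of each factor. The estimate is the average of the $Y_i$.

Condition on everything before the $i$th repetition. By Lemma~\ref{lem:mixing}, the first point of $\pi$ has a density within $2^ne^{-2(n+M)}\leq e^{-2M}$ of $1$. The conditional mean of $Y_i$ is thus within $e^{-2M}+1/(16M)\leq1/(8M)$ of $\E[\Lambda]$. By the Azuma--Hoeffding inequality, the average of the $Y_i$ differs from the average of their conditional means by more than $1/(8M)$ with probability at most
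\[2\exp\bigl(-k/(128M^2)\bigr)=2e^{-2M}\leq e^{-M}\;.\qedhere\]
\end{proof}

\end{document}
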